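# Robustness Certificates of Optimal Order for Graph Convolution Networks under Topological Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A few edge insertions or deletions can change the label that a graph convolution network (GCN) assigns to a graph. Jin, Shi, Peruri and Zhang certified GCNs against such attacks under local and global budgets. Their main theorem loses a factor of two in the polar operator, and leaves open how far the certificate is from the true worst-case margin. We give a polynomial-time certificate that dominates theirs, and we bound this distance. Unless P = NP, the bound is optimal up to a universal constant for every local budget, global budget rate and minimum degree, under both linear and ReLU activations. On planar and minor-free input graphs we go past this barrier with an efficient additive approximation scheme. It allows any width, any budgets, and edge insertions between arbitrary nodes.

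## 1 Introduction

A robustness certificate is a lower bound on the margin of a classifier over all admissible attacks. Its quality is measured by its *gap* to the true worst-case margin, because a robust input goes uncertified when its margin is below the gap.

For GCN-based graph classification, Jin et al. [1] minimize a convex envelope of the margin over the convex hull of the attacks. This requires a polar operator (PO), which maximizes a linear function over all attacks. Their Theorem 1 solves the PO within a factor 1/2 and turns the result into a certificate. They evaluate its tightness empirically and note that quantifying the gap remains a challenge.

We strengthen that theorem in three steps. First, we remove the factor 1/2, tighten the envelope, and bound the resulting gap (Theorem 1). Consider linear activation and average pooling on $n$ nodes, with local budget $b$, global budget $k$, and neighborhoods of size at least $D$. The gap is then $O(bk/(nD^2))$, whereas that of [1] can be $\Omega(k/(nD))$. Second, we prove a matching NP-hardness bound (Theorem 2). Third, on minor-free graphs we reduce the gap to $\epsilon k/n$ for every $\epsilon>0$ (Theorem 3). All of these rates are for normalized weights.

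**Related Work** The certificates of [1] have been carried over to Gromov–Wasserstein threats [2] and to general edit costs [3]. Other structural certificates concern node classification [4, 5] or a smoothed classifier [6]. Complete verifiers [7–9] take exponential time in the worst case, and [9] shows that finding an attack is NP-complete for general message-passing networks. To our knowledge, neither the optimal polynomial-time gap nor an approximation scheme was known for the model of [1].

The exact PO is described as NP-hard in [1], but it reduces to classical $b$-matching [10]. We claim no novelty for that step. Our ReLU surrogate refines the relaxation of [11] used in [1], and our reduction for $b=2$ adapts a scheduling gadget of [12]. The approximation scheme draws on Baker's shifting [13, 14], color coding [15], and integer programs of bounded treedepth [16]. Fixing the deletions first and realizing the insertions afterwards is an idea from degree-constrained editing [17].

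## 2 Preliminaries

Let $G$ be an undirected graph on $[n]$ with adjacency matrix $A^{ori}$ and feature matrix $X$. Write $N[i]$ for the closed neighborhood of $i$, and $D_i=|N[i]|$. As in [1], the network has hidden weights $W$, activation $\sigma$, output weights $U$, and row-normalized aggregation. The pooling weights $\alpha_i\ge0$ sum to one and do not depend on the edges. Average pooling means $\alpha_i=1/n$. All inputs are rational.

Fix the true class $y$ and a competing class $c$. Let $u=U_{:y}-U_{:c}$, let $h_j$ be the $j$-th row of $XW$, and put $\phi(h)=\sum_pu_p\sigma(h_p)$. For linear activation we merge the hidden units into one, with $h_j=(XWu)_j$ and output weight 1.

### 2.1 Threat model, margin, and certification gap

An attack is a symmetric 0/1 matrix $V$ with zero diagonal, marking the flipped pairs. With $r_i(V)=\sum_jV_{ij}$, the admissible attacks are

$$\mathcal V=\Big\{V:\ r_i(V)\le b_i\ \ \forall i,\quad \textstyle\sum_ir_i(V)\le 2k\Big\}.$$

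This is the set $\mathcal A_\circ^{1+2+3}$ of [1], with $k=\delta_g$ and node-dependent local budgets $b_i$. We may assume $b_i\le\min\{k,n-1\}$ and $k\le n^2$.

Put $s_{ij}=1-2A^{ori}_{ij}$. For a row $v\in[0,1]^n$ with $v_i=0$, define

$$\mu_i(v)=\frac{\sum_{j\in N[i]}h_j+\sum_js_{ij}v_jh_j}{D_i+\sum_js_{ij}v_j},\qquad f_i(v)=\alpha_i\phi(\mu_i(v)).$$

The margin is $F(V)=\sum_if_i(V_{i:})$, and $\mathrm{OPT}=\min_{\mathcal V}F$. A certificate is a number $L\le\mathrm{OPT}$, and its gap is $\mathrm{OPT}-L$.

**Scale.** Let $\Delta_p=\max_jh_{jp}-\min_jh_{jp}$ and $\Lambda=\sum_p|u_p|\Delta_p$. A ReLU unit $p$ is *unstable* at $i$ if $\mu_{ip}$ takes both positive and negative values on 0/1 rows with at most $b_i$ ones. Let $\Gamma_i\le\Lambda$ be the sum of $|u_p|\Delta_p$ over these units. For linear activation all units count as stable, so $\Gamma_i=0$.

Suppose $v$ inserts mass $a$ and deletes mass $a'$. Then $\mu_i(0)$ and $\mu_i(v)$ are means of the $h_j$ under two distributions whose common mass is at least $(D_i-a')/\max\{D_i,D_i+a-a'\}$. Their total variation distance is therefore at most $\max\{a,a'\}/D_i$, which gives

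$$|\mu_{ip}(v)-\mu_{ip}(0)|\le\Delta_p\tau_i(v),\qquad \tau_i(v):=\min\{1,\|v\|_1/D_i\}.\tag{1}$$

**The earlier certificate.** Let $F^\circ$ be any of the convexified objectives in [1, Sections 4.2–4.3], let $Z\in\operatorname{co}\mathcal V$, and let $J=-\nabla F^\circ(Z)$. In our coordinates, Theorem 1 of [1] says that a greedy attack $V^{gr}$ satisfies $\langle J,V^{gr}\rangle\ge\frac12\max_{\mathcal V}\langle J,V\rangle$, and that

$$\mathrm{OPT}\ \ge\ L_{gr}(Z):=F^\circ(Z)+\langle J,Z\rangle-2\langle J,V^{gr}\rangle.\tag{2}$$

## 3 Certifying Robustness over the Exact Convex Hull

### 3.1 Convexification by slices

For nonnegative integers $a,a'$ with $a+a'\le b_i$, a *slice* of node $i$ is the set of rows $v\in[0,1]^n$ with $v_i=0$ that insert mass $a$ and delete mass $a'$. A slice is a polytope with 0/1 vertices, and $\mu_i$ is affine on it. On each nonempty slice we define a surrogate $\tilde f_i$:

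- If $b_i\le1$, it is the affine interpolant of $f_i$ at $0$ and the unit vectors.
- If $b_i\ge2$ and $\sigma$ is linear, it equals $f_i$.
- If $b_i\ge2$ and $\sigma$ is ReLU, it equals $f_i$ except in units with $u_p<0$. There $\sigma$ is replaced by its chord over the range of $\mu_{ip}$ *on that slice*.

Thus $\tilde f_i$ is convex on each slice, and $\tilde f_i\le f_i$ at admissible 0/1 rows. Because the chords depend on the slice, a node that is not attacked incurs no relaxation error.

Let $\mathcal R$ consist of the matrices, not necessarily symmetric, whose rows lie in slices and whose entries sum to at most $2k$. Put $\tilde F(V)=\sum_i\tilde f_i(V_{i:})$ and $t_{\max}=\sum_p|u_p|\max_j|h_{jp}|$. Our certificate is

$$\begin{aligned}L&=\min\{t:\ (Z,t)\in\mathcal Q,\ Z\in\operatorname{co}\mathcal V\},\\ \mathcal Q&=\operatorname{co}\{(V,t):V\in\mathcal R,\ \tilde F(V)\le t\le t_{\max}\}.\end{aligned}\tag{3}$$

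**Theorem 1.** *(Proof in Appendix A.1) Let $\sigma$ be linear or ReLU. For all graphs, budgets and pooling weights:*

*(a) The PO $\max_{V\in\mathcal V}\langle J,V\rangle$ is exactly solvable in polynomial time.*

*(b) The value $L$ is computable in polynomial time, and every $Z\in\operatorname{co}\mathcal V$ satisfies*

$$L_{gr}(Z)\le\min_{\operatorname{co}\mathcal V}F^\circ\le L\le\mathrm{OPT}.$$

*(c) Let $\rho_i=\min\{1,b_i/D_i\}$. In polynomial time one can find $\hat V\in\mathcal V$ with*

$$F(\hat V)-L\le2\max_{Z\in\operatorname{co}\mathcal V}\sum_{i:\,b_i\ge2}\alpha_i(\rho_i\Lambda+\Gamma_i)\,\tau_i(Z_{i:}).\tag{4}$$

### 3.2 Characterizing the best possible gap

Let $\mathcal I(b,D,\kappa,\Lambda_0,\Gamma_0)$ be the set of instances with average pooling and

$$b_i\le b,\qquad D_i\ge D,\qquad k\le\kappa n,\qquad\Lambda\le\Lambda_0,\qquad\Gamma_i\le\Gamma_0.$$

Put $\rho=\min\{1,b/D\}$ and $\tau=\min\{\rho,2\kappa/D\}$. By (4), the gap on this class is zero when $b\le1$, and is always at most

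$$2(\rho\Lambda_0+\Gamma_0)\,\tau.\tag{5}$$

**Theorem 2.** *(Proof in Appendix A.2) There is a universal constant $c_0>0$ with the following property. Fix integers $b\ge2$ and $D\ge1$, and rationals $\kappa,\Lambda_0>0$ and $0\le\Gamma_0\le\Lambda_0$. Let $\sigma$ be ReLU, or let it be linear with $\Gamma_0=0$. On $\mathcal I(b,D,\kappa,\Lambda_0,\Gamma_0)$ it is NP-hard to distinguish*

$$\mathrm{OPT}<0\qquad\text{from}\qquad\mathrm{OPT}\ge c_0(\rho\Lambda_0+\Gamma_0)\,\tau.$$

Unless P = NP, no polynomial-time certificate therefore improves (5) by more than a constant factor. The elementary estimate (1) alone gives a gap of $2\Lambda_0\tau$. Stable units allow the extra factor $\rho$, while unstable units allow no gain in order. The hard instances use unequal local budgets, some of them zero, as do the experiments of [1].

**Comparison with [1].** Take linear activation and $q$ disjoint triangles whose nodes have $h_j=1$ and budget 1. Attach nodes of budget 0 as in Appendix A.2, so that the triangle nodes have $D_i=D$ and $\mu_i(0)=0$, with $\Lambda\le2$. Set $k=2q$. Insertions raise $F$, and each deletion lowers it by $g=2/(n(D-1))$. Hence $L=\mathrm{OPT}=F(0)-qg$.

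Here $F^\circ$ is affine, and (2) gives $F(0)-2qg$. The relaxed hull and the Lagrange dual of [1] give at most $F(0)-\frac32qg$, as one sees by averaging the two cyclic orientations of the triangles. All three have gap $\Omega(k/(nD))$, so they miss the factor $\rho$.

## 4 Certifying Robustness by Sparse Integer Programming

To go below (5) we use the structure of the input graph. A graph has *treedepth* at most $t$ if its nodes can be arranged in a rooted forest of depth $t$ so that every edge joins an ancestor to a descendant. Such a forest is called an elimination forest.

We use an algorithmic form of a notion from [14]. A graph class is *fragile* if there is a computable function $t$ with the following property. Given $G$ in the class and an integer $B$, one can list node sets $S$ in time $t(B)n^{O(1)}$ such that each $G-S$ has treedepth at most $t(B)$, and each node lies in at most a $1/B$ fraction of the sets.

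Planar graphs, and all classes excluding a fixed minor, are fragile. So are graphs given by well-separated points in $\mathbb R^3$ with short edges, a common model of protein contacts (Appendix A.4).

Let $\operatorname{diam}(X)$ be the Euclidean diameter of the rows of $X$. Fix a rational $\bar\Lambda>0$ and define $\omega$ as follows:

$$\bar\Lambda\ge\operatorname{diam}(X)\sum_p|u_p|\,\|W_{:p}\|_2,\qquad\omega=\max_{V\in\mathcal V}\sum_i\alpha_ir_i(V).$$

Then $\Lambda\le\bar\Lambda$. Theorem 1(a) computes $\omega$, and $\omega\le2k/n$ under average pooling.

**Theorem 3.** *(Proof in Appendix A.3) Let $\sigma$ be 1-Lipschitz and exactly computable on rationals in polynomial time. Suppose that the nodes with $b_i\ge1$ induce a graph in a fixed fragile class. For every rational $\epsilon>0$, Algorithm 1 returns $L_\epsilon$ and $\hat V\in\mathcal V$ with*

$$L_\epsilon\le\mathrm{OPT}\le F(\hat V)\le L_\epsilon+\epsilon\bar\Lambda\omega.$$

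*It is deterministic, and its running time is a function of $\epsilon$ times a fixed polynomial in the input length.*

Degrees, budgets, width and feature dimension are unrestricted. The main difficulty is that insertions may join any two nodes, so the attacked graph need not stay in the class. We handle this by recording only the *types* of inserted neighbors, in such a way that any pairing of these records yields a legal attack.

### 4.1 Types and configurations

Rescale $u$ so that $\bar\Lambda=1$, and set $B=\lceil7/\epsilon\rceil$ and $\eta=1/B$. The function $\phi$ is 1-Lipschitz for $\|h\|_u=\sum_p|u_p||h_p|$. Greedily choose a maximal subset of the $h_j$ with pairwise distances above $\eta$. Assign to each node a *representative* from this subset within distance $\eta$.

Color the nodes with $4B^2$ colors using a universal hash family [18]. The family has $O(n^2)$ members, and any two nodes collide under at most a $1/(4B^2)$ fraction of them. A *type* is a pair of a representative and a color.

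Fix a coloring and a listed set $S$, and add all nodes of budget zero to $S$. No flip will touch $S$. A node $i\notin S$ is *small* if $D_i\le B$, and *large* otherwise. A *configuration* $(R,T)$ of a small node $i$ consists of:

- a set $R$ of neighbors outside $S$, to be disconnected from $i$;
- a set $T$ of types whose colors are **pairwise distinct and absent from $N[i]$**.

Its cost $\hat f_i(R,T)$ is $\alpha_i\phi$ evaluated at the mean of the vectors $h_j$, $j\in N[i]\setminus R$, together with one representative for each type in $T$.

### 4.2 The integer program

All variables are integers in $[0,n]$. Each edge of $G-S$ has a binary deletion variable $\xi_{ij}$. Each small node has configuration variables $y_{i,R,T}$ and a penalty variable $z_i$. Each node $i\notin S$ has $e_{i\theta}$ *free* half-edges toward every type $\theta$ other than its own. Its total number of half-edges toward $\theta$, and its load, are

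$$a_{i\theta}=e_{i\theta}+\sum_{(R,T):\,\theta\in T}y_{i,R,T},\qquad \ell_i=\sum_j\xi_{ij}+\sum_\theta a_{i\theta}.$$

The sum over configurations is empty at large nodes. We solve

$$\begin{aligned}
\min\ &\sum_{i\text{ small}}\Big(\sum_{R,T}\hat f_i(R,T)\,y_{i,R,T}+\alpha_iz_i\Big)+\sum_{i\text{ not small}}f_i(0)\\
\text{s.t. }&\sum_{R,T}y_{i,R,T}=1,\qquad\sum_\theta e_{i\theta}\le Bz_i&&(i\text{ small}),\\
&\sum_{(R,T):\,j\in R}y_{i,R,T}=\xi_{ij}&&(i\text{ small},\ ij\in G-S),\\
&\ell_i\le b_i\quad(i\notin S),\qquad\sum_{i\notin S}\ell_i\le2k,\\
&\sum_{i\notin S\text{ of type }\theta}a_{i\theta'}=\sum_{j\notin S\text{ of type }\theta'}a_{j\theta}&&(\theta\ne\theta').
\end{aligned}\tag{6}$$

---
**Algorithm 1:** Certificate and attack on a fragile class

1. Solve (6) for every listed set $S$ and every coloring.
2. Decode each solution. Delete the edges with $\xi_{ij}=1$. For all $\theta\neq\theta'$, pair the half-edges from $\theta$ toward $\theta'$ arbitrarily with those from $\theta'$ toward $\theta$. Insert the resulting edges, ignoring repetitions and edges of $G$.
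3. Return the decoded attack $\hat V$ of least margin, and $L_\epsilon=F(\hat V)-\epsilon\bar\Lambda\omega$.
---

Unless P = NP, the restriction on the graph cannot be dropped, and the running time cannot be polynomial in $1/\epsilon$ even for the planar class (Appendix A.2). If deletions are forbidden, the same proof works on every graph: take $R=\emptyset$, omit $\xi$, and let $S$ contain only the nodes of budget zero. Appendix B treats deeper networks.

**Conclusion** We determined, up to a constant factor, the smallest worst-case gap that a polynomial-time certificate can achieve in the model of [1]. On fragile graph classes the normalized gap can be made arbitrarily small. These results are theoretical: Theorem 1 uses the ellipsoid method, the dependence on $\epsilon$ in Theorem 3 is very large, and we report no experiments.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

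**Polar operator.** Given edge capacities and prescribed node degrees, a maximum-weight nonnegative integral edge vector meeting them can be found in polynomial time [10, Chapter 32].

Give each pair $ij$ capacity 1 and weight $J_{ij}+J_{ji}$. Add a node $o$, joined to each $i$ by an edge of capacity $b_i$ and weight 0. Prescribe degree $b_i$ at $i$ and degree $\sum_ib_i-2k'$ at $o$. The feasible vectors correspond exactly to the attacks with $k'$ flips. Trying $k'=0,\dots,k$ proves (a).

**Computing $L$.** For rational polytopes whose vertices have polynomial bit length, polynomial-time linear optimization and separation are equivalent. Either one also allows a given point to be written as a convex combination of vertices in polynomial time [19, Theorems 6.4.9 and 6.5.11].

By (a), this applies to $\operatorname{co}\mathcal V$. The set $\mathcal Q$ is the convex hull of finitely many polytopes, one for each choice of slices. Each is the projection of a linear system of polynomial size, so the vertices of $\mathcal Q$ have polynomial bit length.

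To minimize $\langle J,V\rangle+\lambda t$ over $\mathcal Q$, take $t=\tilde F(V)$ if $\lambda>0$, and $t=t_{\max}$ otherwise. The objective separates over rows. Solve one linear program for each of the $O(n^2)$ slices of each row. Then distribute the integer budget $2k$ among the rows by dynamic programming, as in [1, Algorithm 1].

We can therefore separate over both constraints in (3), and so optimize over their intersection. This yields $L$, a minimizer $Z^*$, and a distribution on polynomially many attacks with mean $Z^*$. Let $\hat V$ be the attack of least margin in its support.

**Domination.** Every attack lies in $\mathcal R$ and satisfies $\tilde F\le F$, so $L\le\mathrm{OPT}$.

We claim that $F^\circ\le\tilde F$ on $\mathcal R$. For linear activation, $\tilde F$ is affine on each product of slices, and the convex function $F^\circ$ is at most $\tilde F$ at its vertices.

For ReLU, $F^\circ$ minorizes the sum of the node surrogates $g_i$ of [1, (21)]. Those surrogates take chords over an interval that contains the unnormalized pre-activations of all slices. ReLU is positively homogeneous, the denominator is constant on a slice, and shrinking an interval lowers its chord. Hence $g_i\le\tilde f_i$ when $b_i\ge2$. When $b_i\le1$, the same holds because $g_i$ is convex on each slice and is at most $f_i$ at its vertices. This proves the claim.

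By convexity, $F^\circ(Z)\le t$ throughout $\mathcal Q$, so $\min_{\operatorname{co}\mathcal V}F^\circ\le L$. Finally, every $Y\in\operatorname{co}\mathcal V$ satisfies

$$F^\circ(Y)\ge F^\circ(Z)+\langle J,Z\rangle-\langle J,Y\rangle\ge L_{gr}(Z).$$

This proves (b).

**Gap.** Fix $i$ with $b_i\ge2$. We approximate each unit by an affine function of $v$.

Suppose first that $p$ is stable, $\sigma$ is the identity on its range, and $b_i\le D_i$. Use

$$\pi_{ip}(v)=\mu_{ip}(0)+D_i^{-1}\sum_js_{ij}v_j\big(h_{jp}-\mu_{ip}(0)\big).$$

Direct substitution gives

$$\pi_{ip}(v)-\mu_{ip}(v)=\big(\mu_{ip}(v)-\mu_{ip}(0)\big)\,D_i^{-1}\sum_js_{ij}v_j.$$

By (1), the error is at most $\rho_i\Delta_p\tau_i(v)$.

In all other cases use the constant $\pi_{ip}=\sigma(\mu_{ip}(0))$. A stable inactive unit then has error zero. For the remaining units, either $p$ is unstable or $\rho_i=1$, and (1) bounds the error by $\Delta_p\tau_i(v)$. This bound also holds for the chord, whose values lie between two values of $\sigma\circ\mu_{ip}$ on the same slice, where $\tau_i$ is constant.

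Put $\pi_i=\alpha_i\sum_pu_p\pi_{ip}$ when $b_i\ge2$. When $b_i\le1$, let $\pi_i$ be the exact affine interpolant. Define

$$\Pi(Z)=\sum_i\pi_i(Z_{i:}),\qquad E(Z)=\sum_{i:\,b_i\ge2}\alpha_i(\rho_i\Lambda+\Gamma_i)\tau_i(Z_{i:}).$$

We have shown that $\tilde F\ge\Pi-E$ on $\mathcal R$ and $F\le\Pi+E$ on $\mathcal V$. Since $\Pi$ is affine and $E$ is concave on nonnegative matrices,

$$L\ge\Pi(Z^*)-E(Z^*),\qquad F(\hat V)\le\Pi(Z^*)+E(Z^*).$$

Subtracting proves (c). ∎

### A.2 Proof of Theorem 2

An instance of 3-dimensional matching has three disjoint sets of $q$ elements and a family $\mathcal T$ of triples, each with one element from every set. Let $\nu$ be the largest number of disjoint triples. By [20], there is an $\epsilon_0>0$ for which it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\epsilon_0)q$, even when every element lies in one, two or three triples.

Replace $D$ by $\max\{D,100\}$, and then $b$ by $\min\{b,\lfloor D/25\rfloor\}$. This shrinks the class and reduces each of $\rho,\tau$ by a factor of at most 100. So assume $D\ge100$ and $2\le b\le D/25$. By taking disjoint copies, also assume $q\ge D$.

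We use one hidden unit and call $h_j\in[-1,1]$ the *score* of node $j$. The readout $\phi(x)$ is $x$ in the linear case. In the ReLU case it is $[x]_+$ or $\min\{x,0\}=-[-x]_+$. The *gain* of an attack is $n(F(0)-F(V))$, which is a sum of node gains.

Put $\gamma=b/D^2$ in the linear case and $\gamma=1/D$ in the ReLU case. We construct an instance and an efficiently computable number $\Phi$ such that

$$\text{maximum gain}\le\Phi-\frac{\gamma k}{200}\cdot\frac{q-\nu}{q},\qquad\text{with equality if }\nu=q.\tag{7}$$

**Prescribing degrees and means.** Below we specify only the *active* nodes, those of positive budget. Their scores lie in $[0,1]$, and each has a desired mean $\mu\in[-\frac12,\frac12]$.

Consider an active node whose closed active neighborhood has size $d$ and score sum $\zeta$. In both constructions $d\le\max\{5,b+1\}\le D/20$. Attach to it $D-d$ nodes of budget zero and score $(D\mu-\zeta)/(D-d)\in[-1,1]$. It now has $D_i=D$ and mean $\mu$.

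Each group of up to $D$ active nodes with the same $(d,\zeta,\mu)$ draws these neighbors from one $D$-clique of its own. Only $O(1)$ values of $(d,\zeta,\mu)$ occur. The number of nodes therefore grows by a constant factor, and all $D_i$ lie in $[D,2D]$.

**The case $b=2$.** Create a node of budget 2 and score 1 for each triple. For each element of the second and third sets, create an *element node* adjacent to its triples. For each element of the first set that lies in $o$ triples, create $o-1$ *blockers*, each adjacent to all those triples. Element nodes and blockers are called *helpers* and have budget 1. Let $k=|\mathcal T|+q\le4q$, the number of helpers.

If $\nu=q$, there is an attack in which each matched triple loses its two element nodes and every other triple loses one blocker. It attains $\Phi$ in both variants below.

*Linear activation.* Give blockers score 0 and element nodes score $1/4$. Give triple nodes mean $1/4$ and helpers mean 0.

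An insertion between two triple nodes or two helpers lowers no mean. An insertion between a helper and a triple node raises the helper's mean by $1/(D+1)$. It lowers the other mean, which is at most $1/2$ by (1), by at most $1/(2D)$. So all insertions can be removed without reducing the gain.

A helper that loses an edge gains $1/(D-1)$. A triple node that loses $r$ neighbors, $a$ of them blockers, gains $-a/(4(D-r))$. Call an element node *good* if it loses an edge. Call a blocker *good* if it loses an edge and that edge is the only loss of its triple node.

Charge the gain of each triple node equally to the blockers it loses. Good element nodes then contribute $1/(D-1)$ and good blockers contribute $3/(4(D-1))$. A bad helper contributes at least $1/(4D^2)$ less than a good one of its kind. Let $\Phi$ be the total when all helpers are good.

Suppose $\delta_1$ blockers and $\delta_2$ element nodes are bad. Exactly $q+\delta_1$ triples are not used by good blockers, and they include a triple for every element of the first set. Choose one such triple for each of these $q$ elements. The chosen triples lose at least $2q-\delta_2-2\delta_1$ element nodes. So at least $q-2(\delta_1+\delta_2)$ of them lose both, and those triples are disjoint. The gain is thus at most $\Phi-(q-\nu)/(8D^2)$, which implies (7).

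*ReLU activation.* Use $\phi(x)=[x]_+$. Give blockers score 1 and element nodes score $1/2$. Give triple nodes mean $1/D$ and helpers mean $-1/2$. By (1), helpers always output zero and triple means stay below $1/2$. Insertions are therefore useless.

A triple node gains $1/D$ if it loses a blocker or both element nodes, and at most $1/(2D)$ otherwise. For each element of the first set, choose one of its triples that loses no blocker. At most $\nu$ of the chosen triples lose both element nodes. With $\Phi=|\mathcal T|/D$, the gain is at most $\Phi-(q-\nu)/(2D)$, which implies (7).

**The case $b\ge3$.** Let $m=\lfloor(b+1)/4\rfloor$ and $\beta=4m-1\in[b/2,b]$. Replace each triple by an $m$-clique of *triple nodes* with budget $\beta$. Replace each element by $m$ independent *element nodes* with budget $m$. Join the two groups completely whenever the element lies in the triple. Each triple node then has exactly $\beta$ active neighbors. Set

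$$k=q\Big(3m^2+\tbinom m2\Big)\le\tfrac72qm^2.$$

All active nodes get the maximum score 1, and $\phi(x)$ is $x$ or $\min\{x,0\}$. Both are nondecreasing, so insertions are useless.

Element nodes have mean $-1/2$, so they gain $\chi(r)=3r/(2(D-r))$ from $r$ deletions. Triple nodes have mean $1/2$ in the linear case and $\beta/(2D)$ in the ReLU case. Their respective gains are

$$\psi(r)=\frac r{2(D-r)},\qquad\psi(r)=\frac{[r-\beta/2]_+}{D-r}.$$

Put $\lambda=1/(2(D-\beta))$. In both cases $\psi(r)=\lambda r$ for $r\in\{0,\beta\}$, and

$$\lambda r-\psi(r)\ge\gamma'\min\{r,\beta-r\}\qquad(0\le r\le\beta).$$

In the linear case we take $\gamma'=\beta/(4D^2)$, since the left side equals $r(\beta-r)/(2(D-\beta)(D-r))$. In the ReLU case we take $\gamma'=1/(2D)$, since $\psi(r)\le\lambda[2r-\beta]_+$. Moreover, the increments of $\chi(r)-\lambda r$ are at least $1/(2D)\ge\gamma'$.

Define

$$\delta_1=\sum_{\text{triple nodes }v}\min\{r_v,\beta-r_v\},\qquad\delta_2=\sum_{\text{element nodes }w}(m-r_w).$$

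Summing the node gains and using $\sum_ir_i\le2k$ gives

$$\text{gain}\le\Phi-\gamma'(\delta_1+\delta_2),\qquad\Phi:=2\lambda k+3qm\,(\chi(m)-\lambda m).\tag{8}$$

If $\nu=q$, deleting all active edges at the cliques of a perfect matching attains $\Phi$.

It remains to bound $\delta_1+\delta_2$ from below. Call a triple node *on* if $r_v>\beta/2$, and *off* otherwise. Then $\delta_1$ counts the retained active edges at on nodes and the deleted edges at off nodes. A clique edge between an on node and an off node is counted at one of its ends. If clique $t$ has $n_t$ on nodes, it follows that $\sum_tn_t(m-n_t)\le\delta_1$.

Select the triples with $n_t>m/2$. The number of nodes whose state disagrees with the selection of their triple is

$$\sum_t\min\{n_t,m-n_t\}\le2\delta_1/m.$$

Hence all but $\delta_1+3m\cdot2\delta_1/m=7\delta_1$ of the triple–element edges are deleted exactly when their triple is selected. Let element $e$ lie in $c_e$ selected triples. Counting deletions at the element nodes gives

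$$m^2\sum_e|c_e-1|\le7\delta_1+\delta_2.$$

At least $q-\sum_e[1-c_e]_+$ triples are selected, and removing at most $\sum_e[c_e-1]_+$ of them leaves a disjoint family. Thus $q-\nu\le\sum_e|c_e-1|$, and so $\delta_1+\delta_2\ge m^2(q-\nu)/7$. Since $\gamma'\ge\gamma/8$, inequality (8) implies (7).

**Completing the reduction.** Both constructions have $O(bq)$ nodes and $k=\Omega(b^2q)$. Add isolated $D$-cliques of budget zero and score zero until $k\le\kappa n$. Then $k/n=\Omega(\min\{b,\kappa\})=\Omega(D\tau)$.

By (7), the two cases of the matching problem are separated in $\mathrm{OPT}$ by $\Omega(\rho\tau)$ for linear activation and by $\Omega(\tau)$ for ReLU. All implied constants are universal.

Scale $u$ by $\Lambda_0/2$ in the linear construction and by $\Gamma_0/2$ in the ReLU construction. The linear instance is also realized by a stable ReLU unit after adding 2 to every score. The better of the two constructions has separation $\Omega((\rho\Lambda_0+\Gamma_0)\tau)$. Finally, a hidden unit fed by a constant feature shifts $F$ without changing $\Lambda$ or any $\Gamma_i$. Use it to place zero in the middle of the separating interval. ∎

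**Consequences for Theorem 3.** Take the linear construction with $b=3$ and $D=100$, before scaling and shifting. Here we may take $\bar\Lambda=2$, and $\omega\le2k/n$. So (7) rules out some constant $\epsilon$ on general graphs.

The active graph is the incidence graph of $\mathcal T$. Deciding whether $\nu=q$ remains NP-hard when this graph is planar and each element lies in at most three triples [21]. By (7), an accuracy $\epsilon=\Theta(1/q)$ decides that question.

### A.3 Proof of Theorem 3

**Lemma 1.** *Let $\Sigma\succeq0$ have trace at most 1. Consider a set of points of Euclidean diameter at most 1, in which every difference $x$ of two distinct points satisfies $x^\top\Sigma x>\eta^2$. The set has at most $M(\eta)=(1+3/\eta)^{2/\eta^2}$ points.*

*Proof.* Let $P$ project onto the eigenvectors with eigenvalue above $\eta^2/2$. Its rank is at most $2/\eta^2$, and $x^\top\Sigma x\le\|Px\|_2^2+\eta^2/2$. The projected points are thus more than $\eta/\sqrt2$ apart, and they lie in a unit ball. Comparing volumes gives the bound. ∎

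**Running time.** Put $w=\sum_p|u_p|\|W_{:p}\|_2$. We may assume $w\operatorname{diam}(X)>0$, since otherwise $F$ is constant. Summing over nonzero columns, define

$$\Sigma=\frac1w\sum_p\frac{|u_p|}{\|W_{:p}\|_2}W_{:p}W_{:p}^\top.$$

This matrix has trace 1, and Cauchy–Schwarz gives $\|x^\top W\|_u\le w\sqrt{x^\top\Sigma x}$. As $w\operatorname{diam}(X)\le1$, Lemma 1 applied to the rows of $wX$ bounds the number of representatives by $M(\eta)$. So the number of types, the number of configurations per node, and the coefficients of the constraint matrix of (6) are all bounded in terms of $\epsilon$.

The *dual graph* of an integer program joins two constraints when they share a variable. By [16, Theorem 6], an integer linear program with equality constraints and variable bounds is solvable in polynomial time, multiplied by a computable function of its largest absolute matrix entry and the treedepth of its dual graph. Slack variables bring (6) into this form without changing the dual graph.

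Apart from a bounded number of global constraints, every constraint of (6) belongs to one node, and each node owns at most $B+2$ of them. Constraints of different nodes share a variable only across an edge of $G-S$. In an elimination forest of $G-S$, replace each node by a path of its constraints, and put the global constraints on top. This bounds the dual treedepth in terms of $\epsilon$ and proves the running time.

**Two estimates.** Since $\Lambda\le1$, the function $\phi$ varies by at most 1 on the convex hull of the $h_j$. Therefore:

(i) Any two values of $f_i$ or $\hat f_i$ differ by at most $\alpha_i$.

(ii) At a large node, (1) gives $|f_i(V_{i:})-f_i(0)|\le\eta\alpha_ir_i(V)$.

**From a solution to an attack.** Let $V$ be decoded from a feasible solution of value $\mathrm{val}$. Paired half-edges belong to nodes of different types, so there are no loops. Also $r_i(V)\le\ell_i$, so $V\in\mathcal V$.

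Let $i$ be small with $z_i=0$ and configuration $(R,T)$. It has no free half-edges. Its partners have distinct colors that are absent from $N[i]$, so they are distinct non-neighbors, and none of its pairs is ignored. Thus $i$ loses exactly $R$ and receives exactly one node of each type in $T$. Each such node is within $\eta$ of its representative, which gives

$$|f_i(V_{i:})-\hat f_i(R,T)|\le\eta\alpha_ir_i(V).\tag{9}$$

If $i$ is small and $z_i\ge1$, then $f_i(V_{i:})\le\hat f_i(R,T)+\alpha_iz_i$ by (i). Large nodes obey (ii), and nodes in $S$ are unchanged. Summing,

$$F(V)\le\mathrm{val}+\eta\omega.\tag{10}$$

**From an optimal attack to a solution.** Let $V^*$ be optimal. Call $i$ *light* if $D_i\le B$ and $r_i(V^*)\le B$. Choose $S$ and the coloring uniformly at random. Obtain $V'$ from $V^*$ by dropping:

- every flip with an endpoint in $S$;
- every insertion whose endpoints have the same color;
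- every insertion $ij$ with a light endpoint $i$ such that the color of $j$ occurs on another node of $N[i]\cup\{j':V^*_{ij'}=1\}$.

For a given flip, the first event has probability at most $2\eta$. The other two involve at most $4B$ possible collisions, so their total probability is at most $\eta$. By (i), dropping $ij$ changes $F$ by at most $\alpha_i+\alpha_j$. Some choice of $S$ and coloring therefore satisfies

$$F(V')\le\mathrm{OPT}+3\eta\omega.$$

Now encode $V'$ in (6). Its deletions determine $\xi$ and the sets $R$. A light node outside $S$ lists the types of its inserted neighbors in $T$ and has $z_i=0$. This is a valid configuration by the choice of $V'$. All other nodes use free half-edges. Those that are small take $T=\emptyset$ and $z_i=\lceil r_i(V^*)/B\rceil$. Every constraint holds.

The cost of a light or large node exceeds $f_i(V'_{i:})$ by at most $\eta\alpha_ir_i(V^*)$, by (9) and (ii). A small node that is not light has $\eta r_i(V^*)>1$. By (i), its excess is at most $\alpha_i(1+z_i)\le3\eta\alpha_ir_i(V^*)$.

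So one of the programs has value at most $\mathrm{OPT}+6\eta\omega$. By (10), $F(\hat V)\le\mathrm{OPT}+7\eta\omega\le\mathrm{OPT}+\epsilon\omega$. ∎

### A.4 Examples of fragile classes

**Minor-free graphs.** The construction follows the approach of [14], and we include it to make the running time explicit. For fixed $H$, the nodes of an $H$-minor-free graph can be split in polynomial time into $2B$ parts so that deleting any one part leaves treewidth $O_H(B)$ [22]. Delete a random part. Using [23], complete the remainder to a chordal graph with clique number at most $w=O_H(B)$.

A connected chordal graph with at least one edge has a breadth-first layering with two properties (see [14, Section 1.2]). Every layer has smaller clique number than the graph. Also, the neighbors that a component of one layer has in the preceding layer form a clique.

Put $a=2Bw$. Delete the layers in a random residue class modulo $a$, and recurse in the components of the remaining layers. Use one common residue for each level of the recursion. In total there are at most $2Ba^w$ equally likely outcomes, and a node is deleted with probability at most $1/(2B)+w/a=1/B$.

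A clique lies on one root path of any elimination forest. So the forest for a component of a layer can be attached below the deepest surviving node of its neighboring clique, if there is one. Fewer than $a$ consecutive layers survive, so each level of recursion multiplies the depth by at most $a$. The final treedepth is at most $a^w$.

**Geometric graphs.** Suppose the nodes are given as points of $\mathbb R^3$ at mutual distance at least 1, and edges have length at most a fixed integer $R$. For $0\le s<3B$, let $S$ contain the nodes with some coordinate in $[sR,(s+1)R)$ modulo $3BR$. Each node lies in at most three of these sets, and every component of $G-S$ has $O((BR)^3)$ nodes.

## B Extension to Deeper Networks

Let $H^0=X$ and $H^l=\sigma(PH^{l-1}W_l)$, where $P$ averages over closed neighborhoods of the attacked graph. Let $F=\frac1n\mathbf 1^\top H^Ku$, with $\sigma$ as in Theorem 3. Take a rational

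$$\bar\Lambda\ge\operatorname{diam}(X)\,\|W_1\|_F\,\|u\|_2\prod_{l=2}^K\|W_l\|_2.$$

**Theorem 4.** *Fix $K$, $C$ and a fragile class. Let $G$ belong to the class, with $D_i+b_i\le C$ for all $i$. For $\epsilon\in(0,1]$, one can compute a certificate and an attack whose margin exceeds it by at most $\epsilon\bar\Lambda k/n$. The running time is a function of $\epsilon$ times a fixed polynomial.*

*Proof.* Let $B=\lceil20C^{2K+1}/\epsilon\rceil$ and $\eta=1/B$.

*Rounding.* Apply Lemma 1 with $\Sigma=W_1W_1^\top/\|W_1\|_F^2$. It lets us round the rows of $XW_1$ to at most $M(\eta)$ representative rows, each row moving by at most $\eta\operatorname{diam}(X)\|W_1\|_F$. Let $\hat F$ be the resulting margin.

Averaging and $\sigma$ are nonexpansive in the maximum Euclidean row norm. So on any graph, rounding moves each node output $H^K_{i:}u$ by at most $\eta\bar\Lambda$. Rounding to a single row shows in the same way that all outputs, on all graphs, lie within $\bar\Lambda$ of one number.

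A flip can affect only nodes within distance $K-1$ of its endpoints, and there are at most $2C^K$ of them. Hence one flip changes $\hat F$ by at most $4C^K\bar\Lambda/n$, and every attack satisfies

$$\big|(F(V)-F(0))-(\hat F(V)-\hat F(0))\big|\le4C^K\eta\bar\Lambda k/n.\tag{11}$$

*The program.* The *label* of a node is its representative together with its $K$ hidden vectors in the rounded network. Each hidden vector is determined by at most $C$ vectors of the preceding layer. So all possible labels lie in a computable set whose size is bounded in terms of $\eta$, $C$ and $K$. A type is now a pair of a label and a color.

Fix $S$ and a coloring. A configuration of $i\notin S$ consists of a pair $(R,T)$ as in Section 4.1 with $|R|+|T|\le b_i$, a label for $i$, and a label for each retained neighbor. The label of $i$ must contain its own representative and satisfy the layer equations with the listed neighbor labels, including those in $T$. Nodes in $S$ or adjacent to $S$ must be given their labels in the unattacked graph.

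The program chooses one configuration for each node. For every edge of $G-S$, a bounded number of equations force its ends to agree on its deletion or, if it is retained, on both labels. We keep the global budget and the type balance equations of (6), counting each configuration under its own type. There are no free half-edges. The objective is the average of the outputs encoded in the labels. The dual treedepth and the coefficients are bounded as in Appendix A.3.

After any pairing of half-edges, the color condition ensures that every node has exactly the neighbor labels it assumed. Induction on the layer shows that the labels are the true ones. So the objective equals $\hat F$ at the decoded attack.

*Accuracy.* Start from a minimizer of $\hat F$. Drop the flips with an endpoint within distance $K+1$ of $S$ in $G$. Also drop the insertions with a color clash, as in Appendix A.3, where every node is now light. A flip is dropped with probability at most $(2C^{K+1}+1)\eta$.

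The remaining attack preserves all labels on and next to $S$, so the program can encode it. Some program therefore comes within $4C^K(2C^{K+1}+1)\eta\bar\Lambda k/n$ of $\min\hat F$. Adding twice the error in (11), its decoded attack $\hat V$ satisfies

$$F(\hat V)\le\mathrm{OPT}+20C^{2K+1}\eta\bar\Lambda k/n\le\mathrm{OPT}+\epsilon\bar\Lambda k/n.$$

Take the best decoded attack, and subtract $\epsilon\bar\Lambda k/n$ from its margin to obtain the certificate. ∎
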